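\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Odd Cycles of Core Constraints and the VCG-Nearest Payment Rule in Single-Minded Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A payment rule is non-decreasing if no winner can pay less by bidding more.
The VCG-nearest rule lacks this property even in single-minded combinatorial auctions, the setting of this paper.
Fritsch, Lee, Meier, Wang and Wattenhofer established the property for auctions with a single effective core constraint and for auctions with at most three winners.
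We generalize both results by proving that the property can fail only if the effective core constraints contain a certain kind of odd cycle.
In particular, two effective constraints are always safe, whereas three are not.
We then prove the property whenever the conflict graph is a parity graph, which covers all bipartite graphs and all cographs.
Among graph classes closed under adding adjacent twins and leaves, parity graphs form the largest one with this guarantee.
Finally, we determine all graphs $H$ for which the property holds on every $H$-free conflict graph, and we show that the smallest violation has exactly eight bidders.
\end{abstract}

\section{Introduction}

In a combinatorial auction (CA), bids are placed on bundles of goods.
The truthful Vickrey-Clarke-Groves (VCG) payments can be so low that a group of losers would gladly offer the seller more.
Core-selecting payment rules exclude such offers through linear lower bounds on the payments, the core constraints~\cite{DR,DM}.
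The best-known of these rules is the VCG-nearest (VN) rule~\cite{DC}.
Among the core points of least revenue, it charges the one closest to the VCG payments.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
Bidder & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
Bundle & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{4\}$ & $\{1,2\}$ & $\{2,3\}$ & $\{3,4\}$ & $\{2,4\}$\\ \hline
Bid & 10 & 10 & 10 & $2\to6$ & 10 & 8 & 2 & 6\\ \hline
VCG payment & 0 & $4\to0$ & 0 & 0 & 0 & 0 & 0 & 0\\ \hline
VN payment & $3\to4$ & $7\to6$ & $1\to2$ & $1\to0$ & 0 & 0 & 0 & 0\\ \hline
\end{tabular}
\caption{An auction with eight bidders and four goods, won by bidders 1 to 4. The arrows show the effect of a higher bid by bidder 4. The payments are verified in Section~\ref{sec:small}.}
\label{tbl:first}
\end{table}

The VN rule can reward over-bidding~\cite{BWS}.
In Table~\ref{tbl:first}, bidder 4 pays 1 after bidding 2, and pays nothing after bidding 6.
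A rule that never behaves like this is called non-decreasing.
Fritsch et al.~\cite{FLMWW} asked how complex a single-minded CA can be before VN loses this property.
Their main theorem shows that a single effective core constraint is safe.
They also settled complete multipartite conflict graphs and auctions with at most three winners.
What happens when there are many constraints and many winners?

Table~\ref{tbl:first} contains a hint.
The losers constrain the joint payments of the pairs $\{2,3\}$, $\{3,4\}$ and $\{2,4\}$, and these pairs form a triangle.
We show that some odd cycle is present in every violation.
All of our results concern single-minded bidders with known bundles.

Our main result is that VN is non-decreasing unless the effective core constraints contain what we call a proper odd cycle (Theorem~\ref{thm:main}).
Such a cycle needs three constraints and four winners, so this contains the results of~\cite{FLMWW} just mentioned.
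It also covers any two constraints, and any number of constraints on pairwise nested or disjoint sets of winners.

Second, we turn to the conflict graph, in which two bidders are adjacent if their bundles overlap.
We prove that VN is non-decreasing on all parity graphs (Theorem~\ref{thm:parity}).
Conversely, every other graph can be made to violate the property by adding adjacent twins and leaves (Theorem~\ref{thm:parityiff}).

Third, we classify the graph classes given by one forbidden induced subgraph.
VN is non-decreasing on all $H$-free graphs if and only if $H$ is an induced subgraph of $P_4+K_1$ or of $P_3+2K_1$ (Theorem~\ref{thm:dichotomy}).
The graph conditions of~\cite{FLMWW} are the cases $H=K_2+K_1$, $3K_1$ and $4K_1$.

Finally, we answer the question of minimal examples raised in~\cite{FLMWW}.
A violation needs at least eight bidders, four goods, four winners and three effective core constraints, and each of these bounds is attained (Theorem~\ref{thm:small}).

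\section{Related Work}

Bosshard, Wang and Seuken~\cite{BWS} introduced non-decreasing payment rules and gave a single-minded counterexample for VN with eleven bidders and six goods.
There, a higher bid lowers another winner's VCG payment, and the VN point slides along a line segment.
Our examples use the same effect.
Ausubel and Baranov~\cite{AB} analyzed VN with two local bidders and one global bidder, where the property holds.
Markakis and Tsikiridis~\cite{MT} obtained non-decreasing minimum-revenue rules by replacing the VCG point with other reference points.

The closest work is that of Fritsch et al.~\cite{FLMWW}.
Their proofs track the VN point through changing sets of active constraints.
While discussing a five-bidder example in their Appendix~A, they also observe that a violation needs a falling VCG payment and a face of the core along which two payments fall together.
Lemma~\ref{lem:violation} is a general form of this observation.
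Abhishek and Hajek~\cite{AH} bounded the slope of the VN payment from above in star networks.
Like them, we keep the feasible region fixed and let only the VCG point move.

The descriptions of the core in Lemma~\ref{lem:core} are known~\cite{DR,AH}, and the decomposition of a blocking coalition into connected parts is due to B\"unz, Seuken and Lubin~\cite{BSL}.
We use Rockafellar's elementary vectors~\cite{Roc} and the structure theory of parity graphs~\cite{BU,CDS}.
Our odd cycles resemble those in Berge's definition of balanced matrices~\cite{Ber}.

The new step is to relate the signs of the directions within the core to the parity of paths between winners.
This replaces explicit payment formulas, and so removes the limits on the number of constraints and winners.

\section{Formal Model}

For a vector $y$ and a set $S$, we write $y(S)=\sum_{v\in S}y_v$, and $y_S$ for the restriction of $y$ to $S$.
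The indicator vector of $S$ is $\one_S$, and $e_v=\one_{\{v\}}$.

\subsection{Auctions and Conflict Graphs}

In a single-minded CA (SMCA), each bidder $i\in N$ submits a bid $b_i\ge0$ for a fixed, known, non-empty bundle.
The conflict graph $G$ has vertex set $N$ and joins bidders whose bundles intersect.
Every graph arises in this way.
An allocation is an independent set $x$ of $G$.
Its members are the winners, and all other bidders are losers.
Let $W(L)$ be the maximum of $b(J)$ over independent sets $J\subseteq L$.
The allocation $x$ is efficient if $b(x)=W(N)$.
It remains efficient when a winner bids more.

\subsection{Payment Functions}

Let $x$ be efficient.
Losers pay nothing, so payments are vectors in $\R^x$.
The VCG payment of a winner $j$ is $p^V_j=W(N\setminus\{j\})-b(x\setminus\{j\})$.

\begin{definition}[Core and VN payment]
The core consists of all $p\le b_x$ with
\[
p(x\setminus L)\ge W(L)-b(x\cap L)\qquad\text{for all }L\subseteq N.
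\]
The minimum-revenue core is the face of the core on which $p(x)$ is smallest.
The VN payment $p^{VN}$ is the point of this face with the least Euclidean distance to $p^V$.
\end{definition}

\begin{definition}[Non-decreasing]
A \emph{violation} consists of an allocation $x$ that is efficient for a profile $b$, a winner $i$, and a profile $b'$ obtained by raising $b_i$, such that $p_i^{VN}(b',x)<p_i^{VN}(b,x)$.
VN is \emph{non-decreasing on $G$} if no auction with conflict graph $G$ has a violation.
\end{definition}

As in~\cite{BWS,FLMWW}, any efficient allocation may be chosen in case of ties.
A violation on an induced subgraph of $G$ gives a violation on $G$, since the remaining bidders can bid zero~\cite[Lemma~5.4]{FLMWW}.

\subsection{Effective Core Constraints}

For a set $I$ of losers, let $\Gamma(I)$ be the set of winners with a neighbor in $I$.
A \emph{connected coalition} is a non-empty independent set $I$ of losers for which the bipartite graph $G[I\cup\Gamma(I)]$ is connected.
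Define
\[
Q=\{p\in\R^x:\ p\ge0,\ \ p(\Gamma(I))\ge b(I)\text{ for all connected coalitions }I\}.
\]
This polyhedron is closed under increasing coordinates and does not depend on the winning bids.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(a)] A vector $p$ lies in $Q$ if and only if $x$ is a maximum-weight independent set for the weights $(p,b_{N\setminus x})$. In particular, $x$ is efficient if and only if $b_x\in Q$.
\item[(b)] If $x$ is efficient, the core is $\{p\in Q:p\le b_x\}$, and $p_j^V$ is the minimum of $p_j$ over the core.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $x$ has maximum weight exactly if
\begin{equation}\label{eq:weight}
p(x\setminus J)\ge b(J\setminus x)\qquad\text{for all independent sets }J.
\end{equation}
The choices $J=x\setminus\{j\}$ and $J=I\cup(x\setminus\Gamma(I))$ give the inequalities defining $Q$.
Conversely, let $p\in Q$ and $I=J\setminus x$.
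Summing over the components of $G[I\cup\Gamma(I)]$ gives $p(\Gamma(I))\ge b(I)$.
As $\Gamma(I)\subseteq x\setminus J$ and $p\ge0$, we obtain~\eqref{eq:weight}.
This proves (a).

Inequality~\eqref{eq:weight} is the core constraint for $L=J$.
Now let $p\le b_x$ satisfy~\eqref{eq:weight}.
Given $L$, let $J\subseteq L$ attain $W(L)$ and put $Z=(x\cap L)\setminus J$.
Then
\[
p(x\setminus L)=p(x\setminus J)-p(Z)\ge b(J\setminus x)-b(Z)=W(L)-b(x\cap L),
\]
so $p$ is in the core.
The core constraint for $L=N\setminus\{j\}$ reads $p_j\ge p_j^V$.
Equality is attained by charging $p_j^V\le b_j$ to $j$ and the full bid to every other winner.
Indeed, this vector satisfies~\eqref{eq:weight} by efficiency if $j\in J$, and by the definition of $p_j^V$ otherwise.
\end{proof}

From now on $x$ is efficient, so $Q$ is non-empty and hence full-dimensional.
Put $B_S=\min_{p\in Q}p(S)$.

\begin{definition}[Effective constraint]
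A set $S\subseteq x$ with $|S|\ge2$, and its constraint $p(S)\ge B_S$, are \emph{effective} if this constraint defines a facet of $Q$.
\end{definition}

A facet inequality occurs in every linear description of $Q$.
Hence each effective set $S$ comes from a connected coalition $I$ with $\Gamma(I)=S$ and $b(I)=B_S$.
By Lemma~\ref{lem:core}, the core is given by
\begin{equation}\label{eq:core}
p(S)\ge B_S\quad(S\text{ effective}),\qquad B_{\{j\}}\le p_j\le b_j\quad(j\in x),
\end{equation}
and the VCG payments are
\begin{equation}\label{eq:vcg}
p_j^V=\max\big\{B_S-b(S\setminus\{j\}):\ S=\{j\},\text{ or $S$ is effective and }j\in S\big\}.
\end{equation}

Following~\cite{FLMWW}, we do not count bounds on individual payments.
An auction has a single effective core constraint in the sense of~\cite{FLMWW} if, for all bids, one constraint together with such bounds describes the core.
In that case there is at most one effective set, because for large winning bids every facet of $Q$ yields a facet of the core.

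\section{Non-decreasing Payments and Odd Cycles of Core Constraints}
\label{sec:main}

We first generalize the triangle of Table~\ref{tbl:first}.

\begin{definition}[Proper odd cycle]
A \emph{chain} of length $\ell\ge1$ is a sequence $v_0,T_1,v_1,\dots,T_\ell,v_\ell$ of distinct winners $v_t$ and effective sets $T_t$ such that
\[
T_t\cap\{v_0,\dots,v_\ell\}=\{v_{t-1},v_t\}\qquad\text{for }t=1,\dots,\ell.
\]
An \emph{odd cycle} is a chain of even length together with an effective set containing both $v_0$ and $v_\ell$.
It is \emph{proper} if $T_1\cup T_2\ne x$.
\end{definition}

\begin{theorem}\label{thm:main}
Consider an SMCA with an efficient allocation $x$.
If the effective sets contain no proper odd cycle, then no winner can lower their VN payment by raising their bid.
\end{theorem}

The proof has two parts.
The first describes what the core must look like at a violation.

\begin{lemma}\label{lem:violation}
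Let $x,i,b,b'$ be a violation, and let $C$ be the minimum-revenue core at $b$.
There are a profile $\hat b$ on the segment from $b$ to $b'$, a winner $j\ne i$, and an effective set $S\supseteq\{i,j\}$ with the following properties.
\begin{enumerate}
\item[(a)] $p_j^V(\hat b)=B_S-\hat b(S\setminus\{j\})$.
\item[(b)] Let $p$ be the point of $C$ nearest to $p^V(\hat b)$, and let $\Lambda$ be the direction space of the smallest face of the core at $b$ containing $p$. Then $d(x)=0$ for all $d\in\Lambda$, and the matrix $\Pi$ of the orthogonal projection onto $\Lambda$ satisfies $\Pi_{ij}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cores at $b$ and $b'$ differ only in the upper bound on $p_i$.
Since $p_i^{VN}(b')<p_i^{VN}(b)\le b_i$, the point $p^{VN}(b')$ lies in the smaller core.
The two minimum revenues are therefore equal, and $C$ is a subset of the minimum-revenue core at $b'$ that contains $p^{VN}(b')$.

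For $t\in[b_i,b_i']$, let $r(t)$ be the VCG point when $i$ bids $t$, and let $\pi(t)$ be the point of $C$ nearest to $r(t)$.
Then $\pi$ is a continuous path from $p^{VN}(b)$ to $p^{VN}(b')$.

Divide $[b_i,b_i']$ into finitely many intervals on which each maximum in~\eqref{eq:vcg} is attained by a fixed set.
On such an interval, $r$ is affine with slope $-\one_J$, where $J$ consists of the winners $j\ne i$ whose maximizing set contains $i$.
For a face $F$ of $C$, the points whose nearest point in $C$ lies in the relative interior of $F$ form a convex set, namely the sum of this relative interior and the normal cone of $F$.
So after a further finite subdivision, $\pi(t)$ stays in the relative interior of one face $F$ on each interval.
There it is the orthogonal projection of $r(t)$ onto the affine hull of $F$.
Thus $\pi_i$ has slope $-\sum_{j\in J}\Pi_{ij}$, where $\Pi$ projects onto the direction space of $F$.

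This slope is negative on some interval of positive length.
Take $\hat b_i$ inside that interval, a winner $j\in J$ with $\Pi_{ij}>0$, and the maximizing set $S$ of $j$.
The face $F$ is also a face of the core, and the revenue is constant on it.
\end{proof}

The second part needs some linear algebra.
A non-zero vector of a subspace $U$ is \emph{elementary} if its support is minimal among the non-zero vectors of $U$.
Equivalently, its multiples are the only vectors of $U$ supported within its support.
We say that $y$ \emph{conforms} to $z$ if $y_vz_v>0$ whenever $y_v\ne0$.
Every $z\in U$ is a sum of elementary vectors of $U$ that conform to $z$~\cite{Roc}.

\begin{lemma}\label{lem:cycle}
In the situation of Lemma~\ref{lem:violation}, there is a proper odd cycle whose chain uses only constraints that are tight at $p$.
\end{lemma}

\begin{proof}
The vector $f=\Pi e_j\in\Lambda$ has $f_i>0$.
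Choose an elementary vector $d$ of $\Lambda$ that conforms to $f$ and has $d_i>0$.
Then also
\[
d_j=\langle d,e_j\rangle=\langle d,f\rangle>0.
\]
Let $E$ be the support of $d$, and let $\mathcal T$ be the family of effective sets that are tight at $p$.
For $\mathcal A\subseteq\mathcal T$, let $\ker\mathcal A$ be the space of vectors $y$ supported in $E$ with $y(T)=0$ for all $T\in\mathcal A$.
No individual bound in~\eqref{eq:core} is tight at $p$ for a winner in $E$.
Hence $\ker\mathcal T\subseteq\Lambda$, and so $\ker\mathcal T=\R d$.
Call a chain \emph{local} if its winners lie in $E$ and its sets lie in $\mathcal T$.

\textbf{1st step: some odd cycle has a local chain.}
Suppose not.
We prove the following claim by induction on $|\mathcal A|$.
\begin{quote}
If $y$ is elementary in $\ker\mathcal A$, then its non-zero entries have equal absolute values, and no effective set contains two winners at which $y$ has the same non-zero sign.
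\end{quote}
Let $Y$ be the support of $y$.
If $\mathcal A$ is empty, then $|Y|=1$.
If $y$ is elementary in $\ker(\mathcal A\setminus\{T\})$ for some $T\in\mathcal A$, the induction hypothesis applies.
Assume that neither is the case, and fix any $T\in\mathcal A$.

The vectors of $\ker\mathcal A$ supported in $Y$ form a line, so those of $\ker(\mathcal A\setminus\{T\})$ supported in $Y$ form a plane.
This plane has a basis $y^1,y^2$ of elementary vectors of $\ker(\mathcal A\setminus\{T\})$.
Neither is a multiple of $y$, so $y^1(T)\ne0$ and $y^2(T)\ne0$.
By induction, $T$ meets each of their supports in exactly one winner.
These supports have union $Y$, so $1\le|T\cap Y|\le2$.
Since $y(T)=0$, the set $T\cap Y$ consists of two winners with opposite values of $y$.

The sets $T\cap Y$ for $T\in\mathcal A$ are thus the edges of a graph on $Y$.
The restriction of $y$ to a component lies in $\ker\mathcal A$, so this graph is connected.
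Hence all entries on $Y$ have the same absolute value, and two winners of equal sign are joined by a path of even length.
Such a path is a local chain, so by assumption no effective set contains both of its ends.
This proves the claim.

For $\mathcal A=\mathcal T$ and $y=d$, the claim contradicts $d_i,d_j>0$ and $i,j\in S$.

\textbf{2nd step: making the cycle proper.}
Suppose the cycle from the first step has $T_1\cup T_2=x$.
Partition $E$ into the non-empty sets
\[
E_1=E\setminus T_2,\qquad E_0=E\cap T_1\cap T_2,\qquad E_2=E\setminus T_1.
\]
From $d(x)=d(T_1)=d(T_2)=0$ we get $d(E_0)=d(E_1)=d(E_2)=0$.
The restriction of $d$ to $E_0$ is not a multiple of $d$, so some $T\in\mathcal T$ has $d(T\cap E_0)\ne0$.
Since $d(T)=0$, we may assume by symmetry that $d(T\cap E_1)\ne0$ as well.
Therefore there are winners
\[
a\in E_1\cap T,\qquad a'\in E_1\setminus T,\qquad c\in E_0\cap T,\qquad c'\in E_0\setminus T.
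\]
Now $a,T,c,T_2,c'$ is a local chain, and $T_1$ contains both of its ends.
This odd cycle is proper because $a'\notin T\cup T_2$.
\end{proof}

Lemmas~\ref{lem:violation} and~\ref{lem:cycle} prove Theorem~\ref{thm:main}.
A proper odd cycle contains at least three distinct effective sets.
Moreover, each of $T_1\setminus T_2$, $T_1\cap T_2$, $T_2\setminus T_1$ and $x\setminus(T_1\cup T_2)$ contains a winner.
This gives conditions that are easy to check.

\begin{corollary}\label{cor:main}
In an SMCA with an efficient allocation $x$, no winner can lower their VN payment by raising their bid if one of the following holds:
\begin{enumerate}
\item[(a)] there are at most two effective core constraints;
\item[(b)] any two effective sets are disjoint, are nested, or have union $x$;
\item[(c)] there are at most three winners.
\end{enumerate}
\end{corollary}

Part (a) already strengthens \cite[Theorem~4.2]{FLMWW}, and part (c) recovers \cite[Theorem~5.5]{FLMWW}.

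\section{Conflict Graphs with Non-decreasing Payments}
\label{sec:graphs}

We now look for conditions that depend on the bundles alone.
A graph is $H$-free if it has no induced subgraph isomorphic to $H$.
We write $P_k$ and $K_k$ for the path and the complete graph on $k$ vertices, and $+$ for disjoint union.

\begin{lemma}\label{lem:free}
VN is non-decreasing on every $(P_4+K_1)$-free graph and on every $(P_3+2K_1)$-free graph.
\end{lemma}

\begin{proof}
Suppose there is a violation.
By Theorem~\ref{thm:main}, there are a chain starting with $v_0,T_1,v_1,T_2,v_2$ and a winner $o\notin T_1\cup T_2$.
Write $T_s=\Gamma(I_s)$ for connected coalitions $I_1,I_2$.
We find both forbidden graphs.

By connectivity, some loser in $I_1$ has two neighbors in $T_1$.
These three bidders, together with $v_2$ and $o$, induce $P_3+2K_1$.

The winner $o$ has no neighbor in $I_1\cup I_2\cup T_1\cup T_2$, so it remains to find an induced $P_4$ in this set.
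A connected bipartite graph without an induced $P_4$ is complete bipartite.
We may therefore assume that there are losers $l_s\in I_s$ with $\Gamma(\{l_s\})=T_s$.
If $l_1$ and $l_2$ are adjacent, take the path $v_0,l_1,l_2,v_2$.
Otherwise take $v_0,l_1,v_1,l_2$.
\end{proof}

For the next class we work directly with paths in the conflict graph.

\begin{definition}[Parity graph]
A graph is a \emph{parity graph} if any two induced paths with the same ends have lengths of the same parity.
\end{definition}

The class is closed under taking induced subgraphs.
It contains all bipartite graphs and all distance-hereditary graphs, and hence all cographs and complete multipartite graphs.
A \emph{split} is a partition $V_1,V_2$ of the vertices with $|V_1|,|V_2|\ge2$, such that the edges between the parts are exactly the pairs in $A_1\times A_2$ for some sets $A_s\subseteq V_s$.
We use two known facts.
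\begin{enumerate}
\item[(F1)] A graph is a parity graph if and only if each of its cycles of odd length at least five has two crossing chords~\cite{BU}.
\item[(F2)] A connected parity graph is complete, is bipartite, or has a split~\cite{CDS}.
\end{enumerate}

For a graph $G=(V,E)$ and weights $w\in\R^V$, let $U(G,w)$ be the span of the vectors $\one_I-\one_J$, where $I$ and $J$ are maximum-weight independent sets.
Call $y\in\R^V$ \emph{alternating} if any two vertices $u,v$ of its support are joined by an induced path whose length is even if $y_uy_v>0$ and odd if $y_uy_v<0$.

\begin{lemma}\label{lem:alternating}
Let $G$ be a parity graph, let $z\in U(G,w)$, and let $z_u\ne0$.
Then some alternating $y\in U(G,w)$ conforms to $z$ and has $y_u\ne0$.
\end{lemma}

\begin{proof}
Write $U=U(G,w)$ and use induction on $|V|$.
If $G$ is disconnected, $U$ is the direct sum of the spaces of the components, and we pass to the component of $u$.
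Otherwise we apply (F2).
In the first two cases we show that every elementary vector of $U$ is alternating, which suffices.

\textbf{1st case: $G$ is complete.}
Independent sets have at most one vertex.
So for some $A\subseteq V$, the space $U$ is $\R^A$ or its subspace of vectors with sum zero.
Its elementary vectors are multiples of vectors $e_v$ or $e_v-e_{v'}$, and these are alternating.

\textbf{2nd case: $G$ is bipartite.}
By total unimodularity, the convex hull of the independent sets is given by $0\le y\le1$ and $y_v+y_{v'}\le1$ for all edges $vv'$.
The space $U$ is the direction space of a face of this polytope.
It is thus defined by equations $y_v=0$ for some vertices and $y_v+y_{v'}=0$ for some edges.
The support of an elementary vector is connected by these edges, and the sign changes along each of them.
So two of its vertices have equal signs exactly if they lie in the same color class, and a shortest path between them has the required parity.

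\textbf{3rd case: $G$ has a split.}
Both $A_1$ and $A_2$ are non-empty.
Let $\mathcal I_s$ and $\mathcal J_s$ be the families of maximum-weight independent sets of $G[V_s]$ and $G[V_s\setminus A_s]$, respectively, and let $\delta_s\ge0$ be the difference of their weights.
Every independent set of $G$ avoids $A_1$ or $A_2$.
If $\delta_1>\delta_2$, the maximum-weight independent sets of $G$ are those of $G-A_2$, and induction applies.
The case $\delta_2>\delta_1$ is symmetric.

Now let $\delta_1=\delta_2=\delta$.
The maximum-weight independent sets of $G$ are the sets $I_1\cup J_2$ and $J_1\cup I_2$ with $I_s\in\mathcal I_s$ and $J_s\in\mathcal J_s$.
As usual for splits~\cite{Cun}, form $G_s$ by adding to $G[V_s]$ a marker $m_s$ with neighborhood $A_s$.
Give the marker weight $\delta$.
Identifying $m_s$ with any vertex of $A_{3-s}$ shows that $G_s$ is a smaller induced subgraph of $G$.
Its maximum-weight independent sets are the sets $I_s$ and $J_s\cup\{m_s\}$.
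Let $U_s$ be the span of their differences.

Let $U_s^0$ be spanned by the differences within $\mathcal I_s$ and the differences within $\mathcal J_s$.
Fix $h_s=\one_{I_s}-\one_{J_s}$ for one choice of $I_s$ and $J_s$.
Then
\[
U=U_1^0+U_2^0+\R(h_1-h_2),\qquad U_s=U_s^0+\R(h_s-e_{m_s}).
\]
Hence the vectors of $U$ are exactly those obtained by taking a vector of $U_1$ and a vector of $U_2$ whose marker entries sum to zero, and dropping the markers.

Let $z$ arise in this way from $z^1$ and $z^2$, and say $u\in V_1$.
By induction, some alternating $y^1\in U_1$ conforms to $z^1$ and has $y^1_u\ne0$.
If $y^1_{m_1}=0$, put $y^2=0$.
Otherwise $z^2_{m_2}=-z^1_{m_1}\ne0$, and induction gives an alternating $y^2\in U_2$ that conforms to $z^2$ and is non-zero at $m_2$.
After scaling by a positive factor, $y^2_{m_2}=-y^1_{m_1}$.
In both cases $y^1$ and $y^2$ combine to a vector $y\in U$ that conforms to $z$ and has $y_u\ne0$.

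Two support vertices of $y$ in the same part $V_s$ are joined by a suitable induced path in $G_s$, and hence in $G$.
For support vertices $v_1\in V_1$ and $v_2\in V_2$, take the induced paths from $v_s$ to $m_s$ given by the alternating property, of lengths $\ell_s$.
Each meets $A_s$ only in the vertex next to the marker.
Deleting the markers and joining these two vertices gives an induced path in $G$ of length $\ell_1+\ell_2-1$.
The marker entries have opposite signs, so $y_{v_1}y_{v_2}$ has sign $(-1)^{\ell_1+\ell_2-1}$, as required.
\end{proof}

\begin{theorem}\label{thm:parity}
The VN payment rule is non-decreasing for every SMCA whose conflict graph is a parity graph.
\end{theorem}

\begin{proof}
Suppose there is a violation, and take $i,j,S,p,\Lambda,\Pi$ from Lemma~\ref{lem:violation}.
Write $S=\Gamma(I)$ for a connected coalition $I$.
A shortest path from $i$ to $j$ in $G[I\cup S]$ is an induced path of even length in $G$.
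We will find one of odd length.

Let $D=\{v\in x:p_v<b_v\}$ and $U=U(G,(p,b_{N\setminus x}))$.
The core is defined by the upper bounds and the inequalities~\eqref{eq:weight}.
The inequality of a set $J$ is tight at $p$ exactly if $J$ has maximum weight, and $x$ itself has maximum weight.
Hence $\Lambda$ consists of the vectors supported in $D$ that are orthogonal to $U$.
In particular $i,j\in D$, and the orthogonal complement of $\Lambda$ in $\R^D$ is $\{z_D:z\in U\}$.

So $e_j-\Pi e_j=z_D$ for some $z\in U$, and $z_i=-\Pi_{ij}<0$.
By Lemma~\ref{lem:alternating}, some alternating $y\in U$ conforms to $z$ and has $y_i<0$.
As $y_D$ is orthogonal to $\Pi e_j$,
\[
y_j=\langle y_D,e_j\rangle=\langle y_D,z_D\rangle>0.
\]
Thus $i$ and $j$ are joined by an induced path of odd length, a contradiction.
\end{proof}

By \cite[Section~6]{FLMWW}, over-bidding is never more profitable than truthful bidding in an SMCA with a non-decreasing core-selecting rule.
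This conclusion now applies to VN on all graphs in Lemma~\ref{lem:free} and Theorem~\ref{thm:parity}.

\section{The Smallest Auctions with Profitable Over-bidding}
\label{sec:small}

All our examples rest on one computation.
The winners are $1,\dots,4$ or $1,\dots,5$, and the fifth coordinate is omitted in the former case.
Let $q=(3,7,1,1,0)$, $q'=(4,6,2,0,0)$ and
\[
R=\{p:\ p_1+p_2+p_3+p_4=12,\ \ p_1+p_2\ge10,\ \ p_2+p_3\ge8,\ \ p_5=0\}.
\]

\begin{lemma}\label{lem:template}
Suppose that for $b_4\in\{2,6\}$ the VCG point is $(0,6-b_4,0,0,0)$ and the minimum-revenue core is a subset of $R$.
Suppose it contains $q$ for $b_4=2$ and $q'$ for $b_4=6$.
Then these points are the VN payments, so the payment of bidder 4 falls from 1 to 0.
\end{lemma}

\begin{proof}
For every $p\in R$,
\begin{align*}
\langle q-4e_2,\,p-q\rangle&=2(p_1+p_2-10)\ge0,\\
\langle q',\,p-q'\rangle&=4(p_1+p_2-10)+2(p_2+p_3-8)\ge0.
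\end{align*}
So $q$ and $q'$ are the points of $R$ nearest to $4e_2$ and to $0$, respectively.
\end{proof}

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
Bidder & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
Bundle & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{4\}$ & $\{5\}$ & $\{1,2,3,4\}$ & $\{1,2,5\}$ & $\{2,3,5\}$\\ \hline
Bid & 4 & 12 & 2 & $2\to6$ & 12 & 12 & 10 & 8\\ \hline
\end{tabular}
\caption{A violation with three effective core constraints. Bidders 1 to 5 win.}
\label{tbl:second}
\end{table}

\begin{theorem}\label{thm:small}
Every violation in an SMCA involves at least three effective core constraints, four winners, four goods and eight bidders.
Each of these bounds is attained.
\end{theorem}

\begin{proof}
In Tables~\ref{tbl:first} and~\ref{tbl:second}, every connected coalition is a single loser.
For Table~\ref{tbl:first}, the polyhedron $Q$ is given by $p\ge0$ and
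\[
p_1+p_2\ge10,\qquad p_2+p_3\ge8,\qquad p_3+p_4\ge2,\qquad p_2+p_4\ge6.
\]
For Table~\ref{tbl:second}, it is given by $p\ge0$ and
\[
p_1+p_2+p_3+p_4\ge12,\qquad p_1+p_2+p_5\ge10,\qquad p_2+p_3+p_5\ge8.
\]
In both auctions $b_x\in Q$, so the stated allocation is efficient, and Lemma~\ref{lem:core} gives the VCG point $(0,6-b_4,0,0,0)$.
The revenue is at least 12, and every core point of revenue 12 lies in $R$.
The points $q$ and $q'$ belong to the respective cores.
By Lemma~\ref{lem:template}, both auctions are violations, and together they attain all four bounds.

Corollary~\ref{cor:main} gives the lower bounds on constraints and winners, and four winners need four goods.
If there are at most two losers and no edge between losers, $G$ is bipartite and Theorem~\ref{thm:parity} applies.
If there are exactly two losers and they are adjacent, there are at most two effective constraints.
So a violation with at most seven bidders has exactly four winners and three losers.
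Appendix~\ref{app:seven} excludes this case.
\end{proof}

\section{Exact Characterizations of Graph Classes}
\label{sec:exact}

We now prove converses to the two results of Section~\ref{sec:graphs}.
We use two standard transformations for independent sets: Poljak's double subdivision~\cite{Pol}, and the reverse of folding a vertex of degree two, here with a duplicated middle vertex.

\begin{lemma}\label{lem:gadgets}
Let $l$ be a loser with bid $\beta$ in a violation.
Each of the following operations produces another violation, in which all new bidders bid $\beta$ and $a$ is the only new winner.
\begin{enumerate}
\item[(a)] \emph{Subdividing:} replace an edge from $l$ to a loser $l'$ by a path $l,a,c,l'$.
\item[(b)] \emph{Stretching:} replace $l$ by non-adjacent bidders $l',l''$ and distribute the edges of $l$ between them. Then add two adjacent bidders $a,c$ and join both to $l'$ and $l''$.
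\end{enumerate}
\end{lemma}

\begin{proof}
Give the old winners arbitrary weights, and give all other bidders their bids as weights.
We claim that the maximum weight of an independent set grows by exactly $\beta$.

In (a), an old independent set misses $l$ or $l'$, so $a$ or $c$ can be added.
A new independent set containing both $l$ and $l'$ avoids $a$ and $c$, and becomes an old one when $l$ is deleted.
Any other becomes an old one after deleting at most one of $a,c$.

In (b), we replace $l$ by $l',l''$ in an old independent set containing $l$, and add $a$ to any other.
Conversely, a new independent set either contains both $l'$ and $l''$, which we replace by $l$, or contains at most one new bidder, which we delete.
This proves the claim.

By the claim, $x\cup\{a\}$ is efficient.
The only winner adjacent to $c$ is $a$, so $p_a=\beta$ throughout the new core.
By the claim and Lemma~\ref{lem:core}, the new core is the product of the old core and $\{\beta\}$.
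The core determines the VCG point, so the old winners keep their VN payments at both bid profiles.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For a graph $H$, the VN payment rule is non-decreasing for all SMCAs with an $H$-free conflict graph if and only if $H$ is an induced subgraph of $P_4+K_1$ or of $P_3+2K_1$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:free}.
For necessity, $H$ must be an induced subgraph of every graph with a violation.
We obtain three such graphs from Table~\ref{tbl:first}.

The first is its own conflict graph.
All bundles have at most two goods, so no vertex has three pairwise non-adjacent neighbors.
The second results from subdividing each edge between two of the original losers, and has no triangle.
For the third, add one new good to all four losing bundles.
The connected coalitions, and hence the payments, stay the same.
This graph consists of a clique of four losers and an independent set of four winners, so it has no induced $2K_2$ and no induced cycle of length at least four.
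Every edge contains a loser, and every loser has only two non-neighbors.
So it has no induced $5K_1$ or $K_2+3K_1$ either.

It follows that $H$ is a forest of maximum degree at most two with no induced $2K_2$.
Thus $H=P_k+sK_1$ for some $k\le4$ and $s\ge0$.
Excluding $5K_1$ and $K_2+3K_1$ leaves $s\le3$ for $k=1$, $s\le2$ for $k\in\{2,3\}$, and $s\le1$ for $k=4$.
All these graphs are induced subgraphs of $P_3+2K_1$ or $P_4+K_1$.
\end{proof}

Adding an \emph{adjacent twin} of $v$ means adding a vertex joined to $v$ and to all neighbors of $v$.
This models a new bidder for the same bundle.
Adding a \emph{leaf} means adding a bidder who conflicts with exactly one other bidder.
An \emph{extension} of $G$ is a graph obtained from $G$ by finitely many of these steps.

\begin{theorem}\label{thm:parityiff}
The VN payment rule is non-decreasing on every extension of $G$ if and only if $G$ is a parity graph.
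Consequently, among graph classes closed under adding adjacent twins and leaves, parity graphs form the largest one on which VN is non-decreasing.
\end{theorem}

\begin{proof}
Both steps preserve parity graphs.
A leaf can only be an end of an induced path, and then adds one edge to an induced path ending at its neighbor.
An induced path with at least three vertices contains at most one of two adjacent twins, so the new twin can be replaced by the old one.
Theorem~\ref{thm:parity} therefore gives sufficiency.

Suppose $G$ is not a parity graph.
By (F1), there is a cycle $Z$ of odd length at least five without crossing chords.
Choose it as short as possible.
A chord divides $Z$ into two shorter cycles without crossing chords, so the odd one is a triangle.
If $Z$ had length at least seven and two chords, using both as shortcuts would contradict minimality.
A cycle of length five without crossing chords has at most two chords, and two such chords share an end.
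So the vertices of $Z$ induce one of the following graphs:
\begin{enumerate}
\item[(i)] a chordless cycle of odd length at least five;
\item[(ii)] such a cycle with one chord added, which cuts off a triangle;
\item[(iii)] a cycle of length five with two chords at a common vertex.
\end{enumerate}
Appendix~\ref{app:cycles} gives a violation on an extension of each of these graphs.
Performing the same steps in $G$ yields an extension of $G$ that contains this example as an induced subgraph.
\end{proof}

\section{Conclusion}

For single-minded bidders, a higher bid can lower a VN payment only if the effective core constraints contain a proper odd cycle and the conflict graph is not a parity graph.
These two conditions determine the size of the smallest violation.
They also lead to exact answers for classes with one forbidden induced subgraph and for classes closed under adjacent twins and leaves.
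We have not characterized the individual conflict graphs on which VN is non-decreasing, and the complexity of recognizing them remains open.

\appendix

\section{The Remaining Case from Section~\ref{sec:small}}
\label{app:seven}

\begin{lemma}
No violation has exactly four winners and three losers.
\end{lemma}

\begin{proof}
Suppose one does, and use the notation of Lemma~\ref{lem:violation}.
By Lemma~\ref{lem:cycle}, the winners can be named $y,y',z,z'$ so that $T_1=\{y,z\}$ and $T_2=\{y,z'\}$ are effective and tight at $p$.
Every $d\in\Lambda$ satisfies $d(x)=d(T_1)=d(T_2)=0$, and $\Lambda\ne\{0\}$.
Hence
\[
\Lambda=\R\,(e_y+e_{y'}-e_z-e_{z'}).
\]
This has three consequences.
The pair $\{i,j\}$ is $\{y,y'\}$ or $\{z,z'\}$.
No individual bound is tight, so $0<p_v<b_v$ for every winner $v$.
Each tight effective set is either $x$ or a pair with one member from $\{y,y'\}$ and one from $\{z,z'\}$.

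Some tight effective set contains $y'$, since otherwise we could reduce the revenue by lowering $p_{y'}$.
The connected coalition behind an effective pair contains a loser adjacent to exactly these two winners.
So there are losers $l_1,l_2$ with $\Gamma(\{l_s\})=T_s$, and the third loser $l_3$ is adjacent to $y'$.

For each tight effective pair $T$, exactly one of these losers $l$ satisfies $\Gamma(\{l\})\subseteq T$.
Hence $p(T)=B_T=b_l$.
If two such pairs $T\ne T'$ intersect, their losers are adjacent.
Otherwise we would have $p(T\cup T')\ge p(T)+p(T')$, although all payments are positive.
In particular, $l_1$ and $l_2$ are adjacent.

\textbf{1st case: a tight effective pair contains $y'$.}
By symmetry it is $\{y',z\}=\Gamma(\{l_3\})$.
Then $l_1$ is adjacent to both other losers, and $l_2,l_3$ have no common winning neighbor.
So all connected coalitions are single losers, and no effective set contains both $i$ and $j$.
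This contradicts the existence of $S$.

\textbf{2nd case: the tight effective sets are exactly $T_1$, $T_2$ and $x$.}
The coalition behind $x$ contains at most one of $l_1,l_2$, so $l_3$ is adjacent to $z$ or $z'$.
The coalition behind $S$ contains $l_3$, because $S\ne T_1,T_2$.
Thus $S$ contains $i$, $j$, $y'$ and at least one of $z,z'$.
For either choice of $\{i,j\}$, the set $S\setminus\{j\}$ has at least two members, one of which is $z$ or $z'$.

Put $g=p-p^V(\hat b)$ and $u=\hat b_x-p$.
All entries of $u$ are positive.
Lemma~\ref{lem:violation}(a) and $p(S)\ge B_S$ give
\[
g_j\ge u(S\setminus\{j\})>\min(u_z,u_{z'}).
\]
On the other hand, \eqref{eq:vcg} and the tightness of $T_1,T_2$ give $g_y\le\min(u_z,u_{z'})$.
So $g_j>g_y$.
Since $y$ lies in every tight effective set, $p+\varepsilon(e_y-e_j)$ belongs to $C$ for small $\varepsilon>0$.
For small $\varepsilon$ this point is closer to $p^V(\hat b)$ than $p$ is, a contradiction.
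\end{proof}

\section{Examples from Section~\ref{sec:exact}}
\label{app:cycles}

\begin{lemma}
Each graph of type (i), (ii) or (iii) in the proof of Theorem~\ref{thm:parityiff} has an extension with a violation.
\end{lemma}

\begin{proof}
First let the cycle have length five, and name its vertices $2,l,3,r,s$ in cyclic order.
Type (i) has no chord, type (ii) has the chord $\{s,3\}$, and type (iii) has the chords $\{s,3\}$ and $\{s,l\}$.
Add adjacent twins $t_2$ of 2 and $t_3$ of 3.
Then attach a leaf 1 to $t_2$, a leaf 4 to $r$, and a leaf 5 to $s$.
Let $x=\{1,\dots,5\}$ and use the following bids.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|c|c|c|c|c|c|c|}
\hline
Bidder & 1 & 2 & 3 & 4 & 5 & $t_2$ & $t_3$ & $l$ & $r$ & $s$\\ \hline
Bid & 12 & 12 & 6 & $2\to6$ & 12 & 10 & 4 & 6 & 6 & 6, or 12 in type (iii)\\ \hline
\end{tabular}
\end{center}

The non-adjacent pairs of losers are $\{l,r\}$, $\{t_2,r\}$ and $\{t_2,t_3\}$, together with $\{l,s\}$ in types (i) and (ii), and $\{t_3,s\}$ in type (i).
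No three losers are independent.
The connected coalitions are therefore the single losers, $\{l,r\}$, and, except in type (iii), $\{l,s\}$.

Translate the payment space by putting $\tilde p=p-4e_3$.
After removing redundant inequalities, $Q$ is given by $\tilde p\ge0$ and
\begin{gather*}
\tilde p_1+\tilde p_2\ge10,\qquad \tilde p_3+\tilde p_4\ge2,\qquad \tilde p_2+\tilde p_3\ge2,\\
\tilde p_2+\tilde p_3+\tilde p_4\ge8,\qquad \tilde p_2+\tilde p_3+\tilde p_5\ge8,
\end{gather*}
and in type (i) also by $\tilde p_2+\tilde p_5\ge6$.
The translated winning bids $(12,12,2,b_4,12)$ satisfy these inequalities, so $x$ is efficient.
By Lemma~\ref{lem:core}, the translated VCG point is $(0,6-b_4,0,0,0)$.

The first two inequalities show that $\tilde p(x)\ge12$.
Equality forces $\tilde p_5=0$, and then $\tilde p\in R$.
The points $q$ and $q'$ lie in the translated cores for $b_4=2$ and $b_4=6$, respectively.
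Translation commutes with minimizing revenue and with taking nearest points.
So by Lemma~\ref{lem:template}, the payment of bidder 4 falls from 1 to 0.

For longer cycles of types (i) and (ii), stretch $l$ as in Lemma~\ref{lem:gadgets}, giving the neighbors $3,t_3$ to $l''$ and its other neighbors to $l'$.
This makes the cycle two vertices longer, and $c$ is an adjacent twin of the new cycle vertex $a$.
Repeating the step with $l''$ reaches every odd length.
The cycle vertices that have twins are pairwise non-adjacent winners.
Hence the resulting graph is obtained from the longer graph of type (i) or (ii) by adding these twins and then the three leaves.
\end{proof}

\end{document}
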